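# Estimating Optimal Performance from Similarity Confidence Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity-confidence (Sconf) data are unlabeled pairs, each annotated with the probability that its two members share a class. We ask what $n$ such confidence values reveal about the best performance that any classifier can reach. The answer depends sharply on how performance is measured. The optimal AUC has an explicit estimator that needs neither the instances nor the class prior, and its minimax rate is the same as if every class posterior were revealed. Yet for every unbalanced prior, each interior point of the optimal ROC curve has minimax rate $1/\ln n$, as does the optimal balanced error. For margin losses, we characterize the estimable Bayes risks through an angle of analyticity $\beta\in[0,\pi/2]$. A polynomial rate is possible if and only if $\beta>0$, and the rate $n^{-1/2+o(1)}$ is possible if and only if $\beta=\pi/2$. For the generalized cross-entropy loss, this gives a phase transition at parameter $1/2$.

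## 1 Introduction

Exact labels are costly, and weakly supervised learning replaces them with cheaper or less revealing annotations. In the *similarity-confidence (Sconf)* setting of Cao et al. [1], the annotation is the probability that two unlabeled instances belong to the same class. They showed how to train a binary classifier from such pairs. They also observed that the confidences are informative without the instances: their mean determines the class prior, up to the names of the classes.

In this paper, we ask what else these values reveal. *Can the confidences alone tell us how well the best possible classifier performs?* Such an estimate shows whether a trained model can still be improved. It can also be computed when the instances are too sensitive to release.

With unlimited data the answer is yes. With finite data, performance measures that are equally easy to estimate from pointwise soft labels behave very differently. Our contributions are as follows.

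- We show that the optimal ROC curve, the optimal balanced error and the Bayes risks with unequal costs have minimax rate exactly $1/\ln n$. This holds even when the instances and an unbalanced prior are given (Section 4).
- We express the optimal AUC through the confidences alone. The resulting estimator has no tuning parameter and attains the optimal rate $(n\pi_+\pi_-)^{-1/2}$, including for balanced classes (Section 5).
- We give necessary and sufficient conditions for the Bayes risk of a margin loss to be estimable at a polynomial rate, and at a nearly parametric rate (Section 6).

## 2 Related Work

**Similarity-based learning.** Cao et al. [1] estimate the risk of a *given* classifier, with a bound proportional to $1/|\pi_+-\pi_-|$. Tate et al. [2] remove this factor by adding a second annotation to each pair. Bao et al. [3] relate the pointwise and pairwise errors of a classifier through a square root. Our formula for the Bayes error is their identity evaluated at the Bayes classifier.

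**Instance-free evaluation.** Ishida et al. [4] estimate the Bayes error from soft labels or positive confidence. Later work treats the false positive rate of the Bayes classifier [5], corrupted soft labels [6], and the optimal balanced error and AUC [7]. These methods need a confidence for each individual instance. We show that pairwise confidence keeps the optimal rate for the AUC, but makes the balanced error exponentially harder to estimate.

**Grouped data.** After taking logarithms, our problem resembles recovering a distribution from sums of independent copies. Meister [8] and Duval and Kappus [9] estimate densities in that model by taking roots of a nonvanishing characteristic function. Logarithmic upper bounds appear in [9] for some classes, and [8] shows that zeros can destroy identifiability. Our lower bounds use an approximate form of this sign ambiguity. We assume neither a density nor the absence of zeros, and our subject is which *functionals* escape the difficulty.

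## 3 Preliminaries

In this section, we define the quantities to be estimated and describe the data. All proofs are in the appendices.

### 3.1 Optimal Performance in Binary Classification

Let $(x,y)\in\mathbb R^d\times\{-1,+1\}$ have class priors $\pi_\pm$, and put $\theta=\pi_+-\pi_-$. Define
$$m(x)=2p(y=+1\mid x)-1,$$
and let $\mu$ be the law of $m(x)$. Then $\mu$ has mean $\theta$. We write $\mathcal M$ for the probability measures on $[-1,1]$, $\mathcal M_\theta$ for those with mean $\theta$, and $\nu[f]=\int f\,d\nu$.

The Bayes risk of a loss $\ell$ is $T_f(\mu)=\mu[f]$, where
$$f(u)=\inf_{v\in\mathbb R}\Big\{\tfrac{1+u}{2}\ell(v,+1)+\tfrac{1-u}{2}\ell(v,-1)\Big\}.$$
For a margin loss, which depends only on $yv$, the function $f$ is even.

Suppose $\pi_+\pi_->0$. By the Neyman–Pearson lemma, the best true positive rate at false positive rate $\alpha\in(0,1)$ is
$$\mathrm{ROC}_\alpha(\mu)=\min_{0\le\lambda\le1/\alpha}\{\lambda\alpha+\mu[f_\lambda]\},\qquad f_\lambda(u)=\Big(\frac{1+u}{1+\theta}-\lambda\frac{1-u}{1-\theta}\Big)_+ .\tag{1}$$
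For independent $x,x'$, the area under this curve is [7, 10]
$$\mathrm{AUC}(\mu)=\frac12+\frac{\mathbb E|m(x)-m(x')|}{8\pi_+\pi_-}.\tag{2}$$

### 3.2 The Distribution of Similarity Confidence

As in [1], we observe $\{(x_i,x_i',s_i)\}_{i=1}^n$. The $2n$ underlying labeled examples are i.i.d., and $s_i=p(y_i=y_i'\mid x_i,x_i')$. We put $z_i=2s_i-1$ and write $\hat{\mathbb E}$ for the average over $z_1,\dots,z_n$.

For signed measures, $\nu\circledast\nu'$ is the image of $\nu\otimes\nu'$ under multiplication, and $\|\nu\|$ is the total mass of $|\nu|$. Thus $\|\nu\circledast\nu'\|\le\|\nu\|\|\nu'\|$. We use the multiplicative functions
$$\chi_{b,\zeta}(u)=\operatorname{sgn}(u)^b|u|^\zeta,\qquad \chi_{b,\zeta}(0)=0,\qquad b\in\{0,1\},\ \Re\zeta>0 .$$

**Lemma 1.** *We have $z=m(x)m(x')$. Hence $z$ has law $\mu\circledast\mu$, and $\mathbb E\chi_{b,\zeta}(z)=\mu[\chi_{b,\zeta}]^2$. The law of $z$ determines $\mu$ up to the reflection $u\mapsto-u$.*

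Let $\Lambda$ be the law of the random function $\chi=\chi_{b,\,1/2+i\omega}$, where $b$ is a fair bit and $\omega$ is independent with Cauchy density $1/\big(2\pi(\omega^2+\tfrac14)\big)$.

**Lemma 2.** *For $u,v\in[-1,1]$,*
$$\int\chi(u)\overline{\chi(v)}\,d\Lambda=\frac{|u|+|v|-|u-v|}{2},\qquad\int|\chi(u)-\chi(v)|^2d\Lambda=|u-v| .$$
*Moreover, $\mathbb E\int|\hat{\mathbb E}\chi(z)-\mathbb E\chi(z)|^2d\Lambda\le4\pi_+\pi_-/n$.*

For a functional $T$ and a set $\mathcal N\subseteq\mathcal M$, define the minimax risk
$$\mathfrak M_n(T;\mathcal N)=\inf_{\hat T}\ \sup_{p(x,y):\,\mu\in\mathcal N}\mathbb E|\hat T-T(\mu)| .$$
Here $\hat T$ may use the instances, although none of our estimators does. The next lemma gives lower bounds against all such $\hat T$.

**Lemma 3.** *Let $\mu_0,\mu_1\in\mathcal N$, and let $\mathrm{TV}$ be the total variation distance between the corresponding laws of $(z_1,\dots,z_n)$. Then*
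$$\mathfrak M_n(T;\mathcal N)\ge\tfrac12(1-\mathrm{TV})\,|T(\mu_0)-T(\mu_1)| .$$
*In particular, $\mathfrak M_n(T;\mathcal N)\ge\frac14|T(\mu_0)-T(\mu_1)|$ whenever $\|\mu_0\circledast\mu_0-\mu_1\circledast\mu_1\|\le1/n$.*

## 4 Failure of Estimating the Optimal ROC Curve

By Lemma 1, the confidences identify the whole optimal ROC curve once the majority class is known. Can the curve be estimated from a reasonable number of pairs? The following theorem gives a negative answer.

**Theorem 1.** *Fix $\theta\in(0,1)$. Let $T$ be either of the following:*

1. *$T_f$, where $f$ is Lipschitz and has unequal one-sided derivatives at some $t$ with $0<|t|<1$;*
2. *$\mathrm{ROC}_\alpha$, where $\alpha\in(0,1)$.*

*There are $c,C>0$, depending on $T$ and $\theta$, such that for all large $n$,*
$$\frac{c}{\ln n}\le\mathfrak M_n(T;\mathcal M_\theta)\le\frac{C}{\ln n}.$$

The first case includes:

- the optimal balanced error, for which $t=\theta$;
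- the Bayes risk with misclassification costs $\rho$ and $1-\rho$, where $\rho\in(0,1)\setminus\{1/2\}$ and $t=2\rho-1$;
- the Bayes risk with rejection cost $\rho\in(0,1/2)$, for which $t=1-2\rho$.

Accuracy $\varepsilon$ in any of these tasks requires $e^{\Theta(1/\varepsilon)}$ pairs. With pointwise soft labels, $O(\varepsilon^{-2})$ values suffice.

The reason is that the multiplicative squares of $\sigma+\tau$ and $\sigma-\tau$ differ by $4\sigma\circledast\tau$. This is exponentially small when $\sigma$ is smooth and $\tau$ oscillates, while a kink of $f$ still detects $\tau$.

## 5 Estimating Optimal Performance from Similarity Confidence

In this section, we show that the most common summaries of performance avoid this failure. The estimators do not need the class prior.

### 5.1 Bayes Risk Estimator

**Theorem 2.** *Suppose $f(u)=f(0)+\int|u|^p\,d\lambda(p)$ for a finite signed measure $\lambda$ on $(0,\infty)$. Then*
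$$\hat T=f(0)+\int\big(\hat{\mathbb E}|z|^p\big)^{1/2}d\lambda(p)$$
*satisfies $\mathbb E|\hat T-T_f(\mu)|\le\|\lambda\|/\sqrt n$ for every $\mu\in\mathcal M$.*

The theorem covers the standard losses.

| Loss | $f(u)$ | $\lVert\lambda\rVert$ |
|---|---|---|
| 0-1 | $(1-\lvert u\rvert)/2$ | $1/2$ |
| Hinge | $1-\lvert u\rvert$ | $1$ |
| Squared | $1-u^2$ | $1$ |
| Exponential | $\sqrt{1-u^2}$ | $1$ |
| Logistic | $\ln2-\sum_{k\ge1}\frac{u^{2k}}{2k(2k-1)}$ | $\ln 2$ |

In particular, $\frac12\big(1-(\hat{\mathbb E}|z|)^{1/2}\big)$ estimates the Bayes error with expected error at most $1/(2\sqrt n)$. By Theorem 1, any fixed departure from equal costs changes this rate to $1/\ln n$.

### 5.2 Optimal AUC Estimator

The confidences determine each $\mu[\chi]^2$, and the difficulty in Section 4 lies in choosing the square roots. The AUC turns out to depend only on the moduli $|\mu[\chi]|$, so no choice is needed.

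**Theorem 3.** *If $\pi_+\pi_->0$, then*
$$\mathrm{AUC}(\mu)=\frac12+\frac{\sqrt{\mathbb E|z|}-\int|\mathbb E\chi(z)|\,d\Lambda}{1-\mathbb Ez}.\tag{3}$$

Define $\widehat{\mathrm{AUC}}$ by replacing $\mathbb E$ with $\hat{\mathbb E}$ in (3) and clipping the result to $[1/2,1]$. If the denominator vanishes, return $1/2$. Computing this estimator requires only sample averages and two one-dimensional integrals.

### 5.3 Estimation Error Bound

**Theorem 4.** *For every distribution with $\pi_+\pi_->0$,*
$$\mathbb E\big|\widehat{\mathrm{AUC}}-\mathrm{AUC}(\mu)\big|\le\sqrt{\frac{2}{n\pi_+\pi_-}} .$$
*Conversely, let $0<p\le1/4$ and $\mathcal N_p=\{\mu:\min(\pi_+,\pi_-)\ge p\}$. Then*
$$\mathfrak M_n(\mathrm{AUC};\mathcal N_p)\ge\tfrac1{80}\min\{1,(np)^{-1/2}\},$$
*and this remains true if all $2n$ values $m(x_i),m(x_i')$ are revealed.*

The bounds match up to a universal constant, in both the sample size and the class imbalance. Thus the area under the optimal ROC curve is estimable at the parametric rate, although no interior point of the curve is estimable at any polynomial rate.

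### 5.4 Analysis with Inexact Confidence

Suppose we receive arbitrary values $\bar s_i\in[0,1]$ in place of $s_i$. They may depend on the entire sample. Put $\bar\sigma=\frac1n\sum_i|s_i-\bar s_i|$.

**Theorem 5.** *The estimator computed from $\bar s_1,\dots,\bar s_n$ has expected absolute error at most*
$$\sqrt{\frac{2}{n\pi_+\pi_-}}+\frac{\mathbb E\sqrt{\bar\sigma}}{\pi_+\pi_-}.$$

The square root is unavoidable. If $m=\pm\sqrt{2\bar\sigma}$ with equal probabilities, the optimal AUC is $\frac12+\sqrt{\bar\sigma/2}$. Moving each confidence by $\bar\sigma$ then produces the data of $m\equiv0$, whose optimal AUC is $\frac12$.

## 6 Characterization of Estimable Bayes Risks

Theorems 1 and 2 exhibit hard and easy losses. In this section, we locate the boundary for margin losses.

### 6.1 General Formulation

Write $\Sigma_\beta=\{a\in\mathbb C\setminus\{0\}:|\arg a|<\beta\}$.

**Definition 1.** Let $f$ be even and Hölder continuous on $[-1,1]$.

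- Its *angle* $\beta(f)$ is the supremum of those $\beta\in(0,\pi/2]$ for which $a\mapsto f(e^{-a})$, $a>0$, extends to a bounded holomorphic function on $\Sigma_\beta$. If there is none, $\beta(f)=0$.
- Its *exponent* $\gamma(f)$ is the supremum of those $\gamma\in[0,1/2]$ for which $\mathfrak M_n(T_f;\mathcal M)=O(n^{-\gamma})$.

**Theorem 6.** *For every even Hölder continuous $f$,*
$$\frac{\beta(f)}{\pi}\ \le\ \gamma(f)\ \le\ \frac{1-e^{-\pi\tan\beta(f)}}{2},$$
*where the right side is $1/2$ if $\beta(f)=\pi/2$. Consequently:*

1. *$T_f$ is estimable at some polynomial rate if and only if $\beta(f)>0$;*
2. *$T_f$ is estimable with error $n^{-1/2+o(1)}$ if and only if $\beta(f)=\pi/2$.*

The impossibility half rests on $\cosh^2-\sinh^2=1$. This identity says that the even and odd parts of a Poisson distribution have the same convolution square, except at one atom. Placing them on a geometric progression gives two classification problems that Sconf data can barely distinguish. Any estimable $f$ must therefore have small alternating Poisson sums along every such progression, and this forces analyticity.

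### 6.2 A Phase Transition for Generalized Cross-Entropy

The intermediate regime occurs for a loss in common use. The generalized cross-entropy loss [11] is
$$\ell_q(v,y)=\frac{1-(1+e^{-yv})^{-q}}{q}.$$
It interpolates between the logistic loss ($q\to0$) and the sigmoid loss ($q=1$). Theorem 2 covers both endpoints, since the sigmoid loss has the same $f$ as the 0-1 loss.

**Corollary 1.** *For $\ell_q$ with $0<q\le1/2$, the exponent is $1/2$. For $1/2<q<1$, the angle is*
$$\beta=\arctan\frac{\pi}{2\ln\cot\big(\pi(1-q)/2\big)} .$$
*In this range the exponent lies strictly between $0$ and $1/2$, and it tends to $0$ as $q\uparrow1$.*

## 7 Conclusion

Similarity confidence alone gives parametric-rate estimates of the Bayes error, the standard surrogate Bayes risks and the optimal AUC. It gives only logarithmic accuracy for the optimal ROC curve and the optimal balanced error. For margin losses, an angle of analyticity decides both polynomial and nearly parametric estimability.

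We have not determined the exact exponent when $0<\beta(f)<\pi/2$, and we make no computational claim for the estimators behind Theorems 1 and 6. Our lower bounds are worst-case over all class posteriors. Structural assumptions on $m(x)$ could make the instances useful.

## A Proofs of Lemmas 1–3

In all appendices, $C$ may change from line to line. Approximate minimizers are chosen from a fixed countable set that is dense for the distance being minimized, so they are measurable.

**Proof of Lemma 1.** Write $m=m(x)$ and $m'=m(x')$. By independence,
$$s=\frac{(1+m)(1+m')+(1-m)(1-m')}{4}=\frac{1+mm'}{2}.$$
Multiplicativity gives $\mathbb E\chi_{b,\zeta}(z)=\mu[\chi_{b,\zeta}]^2$.

The even moments of $\mu$ are nonnegative, so they are determined by their squares. The function $\zeta\mapsto\mu[\chi_{1,\zeta}]$ is holomorphic on a connected domain, so its square determines it up to one global sign. Its values at odd integers are the odd moments. Finally, moments determine a measure on $[-1,1]$. ∎

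**Proof of Lemma 2.** If $uv\le0$, both sides of the first identity vanish, after averaging over $b$. If $uv>0$, the Cauchy characteristic function gives
$$\int\chi(u)\overline{\chi(v)}\,d\Lambda=\sqrt{uv}\,e^{-|\ln(u/v)|/2}=\min(|u|,|v|).$$
This proves the first identity. The second follows by expanding the square.

Let $z'$ be an independent copy of $z$. By the second identity, the integrated variance equals $\mathbb E|z-z'|/(2n)$. Now use $|z-z'|\le(1-z)+(1-z')$ and $1-\mathbb Ez=1-\theta^2=4\pi_+\pi_-$. ∎

**Proof of Lemma 3.** Let $x$ be uniform on $[0,1)^d$, with first coordinate $x^{(1)}$. Let $q_j$ be the quantile function of $\mu_j$. Draw independent uniform shifts $U_0,\dots,U_{K-1}$ from $[0,1)$, and under hypothesis $j$ set
$$m(x)=q_j\big((Kx^{(1)}+U_{\lfloor Kx^{(1)}\rfloor})\bmod1\big).$$
For every value of the shifts, $m(x)$ has law exactly $\mu_j$.

With probability at least $1-2n^2/K$, the $2n$ instances use distinct shifts. Conditionally on any such instances, and averaging over the shifts, their $m$-values are i.i.d. with law $\mu_j$. The two mixture laws of the full dataset are therefore within $\mathrm{TV}+2n^2/K$ in total variation.

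By the triangle inequality, the two mixture risks of any estimator sum to at least $|T(\mu_0)-T(\mu_1)|(1-\mathrm{TV}-2n^2/K)$. Let $K\to\infty$. The last claim follows from $\mathrm{TV}\le\frac n2\|\mu_0\circledast\mu_0-\mu_1\circledast\mu_1\|$. ∎

The same proof applies when the $m$-values are revealed. In that case $\mathrm{TV}$ is the distance between $\mu_0^{\otimes2n}$ and $\mu_1^{\otimes2n}$.

## B Proof of Theorem 1

### B.1 Upper Bound

Choose $\hat\mu\in\mathcal M_\theta$ to minimize $\|\nu[\chi]^2-\hat{\mathbb E}\chi(z)\|_{L^2(\Lambda)}$ over $\nu\in\mathcal M_\theta$, to within $n^{-1/2}$. By Lemma 2,
$$\varepsilon:=\|\hat\mu[\chi]^2-\mu[\chi]^2\|_{L^2(\Lambda)}\quad\text{satisfies}\quad\mathbb E\varepsilon\le3/\sqrt n .$$

Fix $b$, and put
$$A(\zeta)=(\hat\mu-\mu)[\chi_{b,\zeta}],\qquad S(\zeta)=\tfrac12(\hat\mu+\mu)[\chi_{b,\zeta}].$$
Both functions are bounded and holomorphic on $\Re\zeta>0$. Also $|S|\le1$ and $S(1)\ge\theta$.

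For an integer $j\ge1$, let
$$\kappa_j(\omega)=\frac{j-1/2}{\pi\big((j-1/2)^2+\omega^2\big)}$$
be the Poisson kernel of the line $\Re\zeta=1/2$ at the point $j$. Then $\kappa_1$ is the density used in $\Lambda$, and $\kappa_j\le(2j-1)\kappa_1$. The integrals below are along this line. Since $2AS=\hat\mu[\chi]^2-\mu[\chi]^2$ and $\Lambda$ gives weight $1/2$ to $b$, we have $\int|AS|\kappa_1\le\varepsilon$.

Every bounded holomorphic $H$ on $\Re\zeta>0$ satisfies $\ln|H(j)|\le\int\ln|H|\,\kappa_j$ [12, Chapter II]. Applying this to $S$ at the point $1$ gives
$$\int\ln\frac1{|S|}\,\kappa_j\le(2j-1)\int\ln\frac1{|S|}\,\kappa_1\le(2j-1)\ln\frac1\theta .$$
Applying it to $A$ at $j$, and then using Jensen's inequality, gives
$$\ln|A(j)|\le\ln\int|AS|\,\kappa_j+\int\ln\frac1{|S|}\,\kappa_j .$$
Taking $b\equiv j\pmod 2$, we conclude that
$$|(\hat\mu-\mu)[u^j]|\le(2j-1)\,\theta^{-(2j-1)}\varepsilon .$$

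We pass from moments to Lipschitz functions in the usual way; see, for example, [13]. Let $f$ be 1-Lipschitz with $f(0)=0$. Jackson's theorem gives a polynomial of degree at most $k$ within $C/k$ of $f$ on $[-1,1]$. By Bernstein's growth inequality, this polynomial is at most $C(1+\sqrt2)^k$ in modulus on the unit circle. Its coefficients obey the same bound. Hence, simultaneously for all such $f$,
$$|(\hat\mu-\mu)[f]|\le C/k+C(4/\theta^2)^k\varepsilon .$$
For $k=\lceil\ln n/(4\ln(4/\theta^2))\rceil$, the right side has expectation $O(1/\ln n)$. This proves case 1. Case 2 follows from (1), because the functions $f_\lambda$ with $\lambda\le1/\alpha$ are uniformly Lipschitz.

### B.2 Lower Bound

**Step 1: a nearly invisible oscillation.** Let $J(x)=\big(\frac{\sin(x/4)}{x/4}\big)^4$. Then $J(x)=\mathbb Ee^{i\xi x}$, where $\xi$ is a sum of four independent uniform variables on $[-1/4,1/4]$. In particular, $|J^{(j)}|\le1$ for all $j$.

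Let $I_k$ be the convolution of $\mathbf 1_{[-3/4,3/4]}$ with $k+1$ uniform densities on $[-\frac1{4(k+1)},\frac1{4(k+1)}]$. This standard cutoff is $C^k$, equals $1$ on $[-1/2,1/2]$, and vanishes outside $[-1,1]$. It satisfies $|I_k^{(j)}|\le(8k)^j$ for $j\le k$. Define
$$\phi(a)=J(ka)I_k(a)/Z,\qquad\psi(a)=-\phi(a)\cos(36ka),$$
where $Z$ makes $\phi$ a probability density. Then $kZ\to\int J$, and Leibniz's rule gives $|\phi^{(j)}|\le Z^{-1}(9k)^j$ for $j\le k$.

The $k$th derivative of $v\mapsto\phi(a-v)\phi(v)$ is thus at most $Z^{-2}(18k)^k$ in absolute value. Integrating by parts $k$ times in each of the following terms gives, uniformly in $0<h\le1$,
$$\|\phi*\psi\|_1+\Big|\int\psi\Big|+\Big|\int e^{ha}\psi(a)\,da\Big|\le C\eta,\qquad\eta=k^22^{-k}.\tag{4}$$

Let $\Phi_w$ and $\Psi_w$ be the images of $\phi(a)\,da$ and $\psi(a)\,da$ under $a\mapsto we^{ha}$. Then $|\Psi_w|\le\Phi_w$, and $\|\Phi_w\circledast\Psi_t\|\le C\eta$ for all $w,t$. For $w>0$, let $\bar\Phi_w$ be the member of the family $\{\Phi_v\}$ with mean $w$. It is supported in $[we^{-2h},we^{2h}]$.

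**Step 2: a kink detects the oscillation.** Let $f,t$ be as in case 1, and fix $h$ with $|t|e^h\le1$. By (4) and the substitution $x=ka$,
$$k\Psi_t[f]=-\frac1{kZ}\int k\big(f(te^{hx/k})-f(t)\big)J(x)I_k(x/k)\cos(36x)\,dx+o(1).$$
The integrand is dominated by $C|x|J(x)$, which is integrable. Also,
$$\int_0^\infty xJ(x)\cos(36x)\,dx=\lim_{r\downarrow0}\Re\,\mathbb E\big(r-i(36+\xi)\big)^{-2}=-\mathbb E(36+\xi)^{-2}.$$
Dominated convergence therefore yields
$$k\Psi_t[f]\longrightarrow h|t|\big(f'_+(t)-f'_-(t)\big)\frac{\mathbb E(36+\xi)^{-2}}{\int J}\ne0 .\tag{5}$$

**Step 3: reversing the oscillation.** Put $\Xi=\Phi_t+\Psi_t$, a nonnegative measure of mass at most $2$. Suppose that
$$\mu_0=c_1\bar\Phi_{w_1}+c_2\bar\Phi_{w_2}+\delta\,\Xi\in\mathcal M_\theta,\qquad c_1,c_2\ge0,\tag{6}$$
where $\delta>0$ and $h$ do not depend on $k$. Step 4 constructs such measures.

The measure $\mu'=\mu_0-2\delta\Psi_t$ is nonnegative, and
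$$\mu_0\circledast\mu_0-\mu'\circledast\mu'=4\delta\,\Psi_t\circledast(c_1\bar\Phi_{w_1}+c_2\bar\Phi_{w_2}+\delta\Phi_t)$$
has norm $O(\eta)$. By (4), $\mu'$ has mass $1+O(\eta)$ and first moment $\theta+O(\eta)$.

Normalize $\mu'$, then mix in an atom at $1$ or $-1$ to restore the mean. Since $|\theta|<1$, this atom has weight $O(\eta)$. We obtain $\mu_1\in\mathcal M_\theta$ with
$$\|\mu_0-\mu_1-2\delta\Psi_t\|=O(\eta),\qquad\|\mu_0\circledast\mu_0-\mu_1\circledast\mu_1\|=O(\eta).$$
Take $k=\lceil2\log_2n\rceil$. Then $\eta=o(1/n)$, so the last part of Lemma 3 applies for large $n$. By (5), $|\mu_0[f]-\mu_1[f]|\ge c/\ln n$, and the difference has the sign of $f'_+(t)-f'_-(t)$.

**Step 4: choosing the weights.** The mass and mean conditions in (6) are
$$c_1+c_2+\delta\,\Xi[1]=1,\qquad c_1w_1+c_2w_2+\delta\,\Xi[u]=\theta .\tag{7}$$

In case 1, take $c_2=0$ and solve (7) for $c_1,w_1$. For small $\delta$, we have $c_1>0$, and $w_1$ stays in a compact subset of $(0,1)$, uniformly in $h$ and $k$. A small fixed $h$ then places all supports in $[-1,1]$. Lemma 3 completes this case.

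In case 2, take $t=\theta$ and $f=f_1=2(u-\theta)_+/(1-\theta^2)$. Impose the additional equation
$$c_2(1-w_2)+\delta\int_{u>\theta}(1-u)\,d\Xi=\alpha(1-\theta).\tag{8}$$
Given $w_2$, solve (8) and (7) successively for $c_2,c_1,w_1$. At $\delta=0$ the solution is
$$c_2=\frac{\alpha(1-\theta)}{1-w_2},\qquad c_1=1-c_2,\qquad w_1=\theta-\frac{c_2(w_2-\theta)}{c_1}.$$
Fix $w_2>\theta$ close enough to $\theta$ that $c_1,c_2>0$ and $0<w_1<\theta$. For small $\delta>0$, these inequalities persist with margins uniform in $h$ and $k$. Now choose $h$ so small that $\bar\Phi_{w_1}$ is supported in $(0,\theta)$ and $\bar\Phi_{w_2}$ in $(\theta,1)$.

By (8), the classifier that predicts $+1$ when $m>\theta$ has false positive rate $\alpha$ under $\mu_0$. Its true positive rate is $\alpha+\mu_0[f_1]$. On the other hand, (1) gives $\mathrm{ROC}_\alpha(\mu_1)\le\alpha+\mu_1[f_1]$. The kink of $f_1$ is convex, so
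$$\mathrm{ROC}_\alpha(\mu_0)-\mathrm{ROC}_\alpha(\mu_1)\ge\mu_0[f_1]-\mu_1[f_1]\ge c/\ln n .$$
Lemma 3 completes the proof. ∎

## C Proofs of Theorems 2–5

**Proof of Theorem 2.** Let $\bar W$ be the average of $n$ i.i.d. variables in $[0,1]$ with mean $w>0$. Then
$$\mathbb E\big(\sqrt{\bar W}-\sqrt w\big)^2\le\frac{\operatorname{Var}\bar W}{w}\le\frac{1-w}{n}.\tag{9}$$
If $w=0$, the left side vanishes. Apply (9) to $|z|^p$, whose mean is $\mu[|u|^p]^2$, and integrate the resulting absolute error against $|\lambda|$. ∎

**Proof of Theorem 3.** By Lemmas 1 and 2,
$$\int|\mathbb E\chi(z)|\,d\Lambda=\int|\mu[\chi]|^2d\Lambda=\mathbb E\int\chi(m)\overline{\chi(m')}\,d\Lambda=\mathbb E|m|-\tfrac12\mathbb E|m-m'| .$$
Also $\mathbb E|m|=\sqrt{\mathbb E|z|}$ and $1-\mathbb Ez=4\pi_+\pi_-$. Substituting these into (2) gives (3). ∎

**Proof of Theorem 4.** Let $N,D$ be the numerator and denominator of the second fraction in (3), and let $\hat N,\hat D$ be their empirical versions. Put $\hat r=\widehat{\mathrm{AUC}}-\frac12\in[0,\frac12]$. We claim that
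$$|\hat r-N/D|\le\frac{|\hat N-N|+\frac12|\hat D-D|}{D}.\tag{10}$$
If $\hat D=0$, the right side is at least $1/2$. If $\hat D>0$ and $\hat r>N/D$, then $\hat r\hat D\le\hat N$, so $D\hat r-N\le\hat N-N+\hat r(D-\hat D)$. The case $\hat r<N/D$ is symmetric. This proves (10).

Since $1-\mathbb E|z|\le D$, inequality (9) and Lemma 2 give $\mathbb E|\hat N-N|\le2\sqrt{D/n}$. Since $\operatorname{Var}z\le\mathbb E(1-z)^2\le2D$, we have $\mathbb E|\hat D-D|\le\sqrt{2D/n}$. The expected error is therefore at most
$$\frac{2+2^{-1/2}}{\sqrt{nD}}\le\sqrt{\frac{2}{n\pi_+\pi_-}} .$$

For the lower bound, let $\mu_q$ put mass $q$ at $-1$ and mass $1-q$ at $1-2p$, where $q\in[p/2,p]$. Then $\pi_-=p+q-pq\in[p,2p]$, so $\mu_q\in\mathcal N_p$. Moreover,
$$\mathrm{AUC}(\mu_q)=\frac12+\frac{q}{2(p+q-pq)},\qquad\frac{d}{dq}\mathrm{AUC}(\mu_q)\ge\frac1{8p}.$$
Compare $q=p$ with $q=p-\Delta$, where $\Delta=\frac12\min\{p,\sqrt{p/n}\}$. We have
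$$\mathrm{KL}(\mu_{p-\Delta}\,\|\,\mu_p)\le\frac{\Delta^2}{p(1-p)}\le\frac1{3n}.$$
By Pinsker's inequality, the laws of $2n$ posterior values are within $1/\sqrt3$ in total variation. Lemma 3 and the remark after its proof give the lower bound $(1-3^{-1/2})\Delta/(16p)$, which implies the claim. ∎

**Proof of Theorem 5.** The values $\bar z_i=2\bar s_i-1$ satisfy $\frac1n\sum_i|z_i-\bar z_i|=2\bar\sigma$. Hence the square-root term of $\hat N$ changes by at most $\sqrt{2\bar\sigma}$. By Lemma 2, the integral term changes by at most $\frac1n\sum_i|z_i-\bar z_i|^{1/2}\le\sqrt{2\bar\sigma}$. Finally, $\hat D$ changes by at most $2\bar\sigma$.

Inequality (10) also holds for the perturbed quantities. Its right side increases by at most $(2\sqrt{2\bar\sigma}+\bar\sigma)/D\le\sqrt{\bar\sigma}/(\pi_+\pi_-)$. ∎

## D Proof of Theorem 6

Put $F(a)=f(e^{-a})$, and let $L(\zeta)=\int_0^\infty e^{-\zeta a}F(a)\,da$ for $\Re\zeta>0$. We use the following standard result.

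**Analytic representation** [14, Theorem 2.6.1 and its proof]. *For $0<\beta\le\pi/2$, the following are equivalent:*

- *$F$ extends holomorphically to $\Sigma_\beta$ and is bounded on every smaller sector;*
- *$L$ extends holomorphically to $\Sigma_{\pi/2+\beta}$, and $\zeta L(\zeta)$ is bounded on every smaller sector.*

*In that case $F(a)=\frac1{2\pi i}\int_\Gamma e^{\zeta a}L(\zeta)\,d\zeta$ for $a>0$. For any $\beta_1\in(0,\beta)$, the upward contour $\Gamma$ may consist of the rays $\arg\zeta=\pm(\pi/2+\beta_1)$, joined by a circular arc passing to the right of $0$.*

### D.1 The Bound $\gamma(f)\ge\beta(f)/\pi$

We may assume $\beta(f)>0$. Fix $0<\beta_1<\beta_2<\beta(f)$. By Theorem 2, we may subtract $f(0)+(f(1)-f(0))|u|$ from $f$. This preserves the angle, so we assume $f(0)=f(1)=0$.

**Step 1: representation by complex powers.** Hölder continuity gives $|F(a)|\le C\min(a^\kappa,e^{-\kappa a})$ for some $\kappa\in(0,1]$. Hence $|rL(r)|\le C\min(r,1/r)^\kappa$ for $r>0$.

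The functions $\zeta\mapsto r\zeta L(r\zeta)$ are bounded, uniformly in $r$, on the fixed region
$$\{1/2<|\zeta|<2,\ 0<\arg\zeta<\pi/2+\beta_2\}.$$
They are $O(\min(r,1/r)^\kappa)$ on its boundary segment $[1/2,2]$. Apply the two-constants theorem on the arc $|\zeta|=1$, $0\le\arg\zeta\le\pi/2+\beta_1$, and use conjugation for negative arguments. For some $\kappa'>0$, we obtain
$$|\zeta L(\zeta)|\le C\min(|\zeta|,1/|\zeta|)^{\kappa'},\qquad|\arg\zeta|\le\pi/2+\beta_1 .$$
Thus $L$ is integrable along the two rays, and the arc of $\Gamma$ can be shrunk to a point. Replacing $\zeta$ by $-\zeta$ gives
$$f(u)=\int|u|^\zeta\,d\lambda(\zeta),\tag{11}$$
where $\lambda$ is a finite complex measure on the rays $|\arg\zeta|=\pi/2-\beta_1$. This holds for $0<|u|<1$, and extends to $u=0,\pm1$ by continuity.

**Step 2: estimating all real powers.** Let $H(v)=\mathbb P(|z|>v)$, let $\hat H$ be its empirical version, and put $V=\sup_v|\hat H(v)^{1/2}-H(v)^{1/2}|$. We have $\hat{\mathbb E}|z|^p=\int_0^1\hat H(v)\,pv^{p-1}dv$, and likewise for the population. The triangle inequality in $L^2(pv^{p-1}dv)$ gives
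$$\sup_{p>0}\Big|\big(\hat{\mathbb E}|z|^p\big)^{1/2}-\mu[|u|^p]\Big|\le V .$$

Let $G_n$ be the empirical distribution function of $n$ uniform variables. By the quantile transform and monotonicity, $V$ is stochastically at most
$$n^{-1/2}+\max_{0\le j\le n}\big|\sqrt{G_n(j/n)}-\sqrt{j/n}\big| .$$
Each term in the maximum exceeds $r$ with probability at most $2e^{-nr^2}$. This follows from Chernoff's bound, since the KL divergence between Bernoulli laws with means $v,w$ is at least $(\sqrt v-\sqrt w)^2$. Hence $\mathbb EV\le C\sqrt{\ln n/n}$ for $n\ge2$.

Choose $\hat\mu\in\mathcal M$ to minimize $\sup_{p>0}\big|\nu[|u|^p]-(\hat{\mathbb E}|z|^p)^{1/2}\big|$ over $\nu\in\mathcal M$, to within $1/n$. Put $A(\zeta)=(\hat\mu-\mu)[|u|^\zeta]$. Then $\varepsilon:=\sup_{p>0}|A(p)|\le2V+1/n$.

**Step 3: from real to complex powers.** The function $A$ is holomorphic and bounded by $2$ on $\Re\zeta>0$. The three-lines theorem in the variable $\ln\zeta$ gives
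$$|A(\zeta)|\le2\varepsilon^{1-2|\arg\zeta|/\pi}.$$
By (11) and Jensen's inequality,
$$\mathbb E|\hat\mu[f]-\mu[f]|\le2\|\lambda\|\,\mathbb E\varepsilon^{2\beta_1/\pi}\le C(\ln n/n)^{\beta_1/\pi}.$$
Letting $\beta_1\uparrow\beta(f)$ proves the bound.

### D.2 The Bound $\gamma(f)\le(1-e^{-\pi\tan\beta(f)})/2$

Suppose $\mathfrak M_n(T_f;\mathcal M)\le Cn^{-\gamma}$ for some $0<\gamma<1/2$. Put $\rho=1-2\gamma$, and define $\beta_0\in(0,\pi/2)$ by $e^{-\pi\tan\beta_0}=\rho$. It suffices to prove $\beta(f)\ge\beta_0$.

**Step 1: even and odd Poisson laws.** Fix $a\ge0$, $h>0$ and $N\ge2$. Let $\sigma$ and $\tau$ assign to the point $e^{-a-jh}$, for $j=0,1,\dots$, the respective masses
$$e^{-N}\frac{N^j}{j!}\qquad\text{and}\qquad e^{-N}\frac{(-N)^j}{j!}.$$
Put $\eta=e^{-2N}=\tau[1]$. By the binomial theorem, $\sigma\circledast\tau$ is a single atom of mass $\eta$ at $e^{-2a}$.

The probability measures $\mu_\pm=(\sigma\pm\tau)/(1\pm\eta)$ satisfy $\|\mu_\pm-(\sigma\pm\tau)\|=\eta$. Therefore
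$$\|\mu_+\circledast\mu_+-\mu_-\circledast\mu_-\|\le4\eta+2\eta(2+\eta)\le10\eta .$$
Lemma 3 with $n=\lfloor1/(10\eta)\rfloor$ gives
$$|\tau[f]|\le2\,\mathfrak M_n(T_f;\mathcal M)+\eta\|f\|_\infty\le Ce^{-2\gamma N}.$$
Consequently,
$$P_{a,h}(N):=\sum_{j\ge0}\frac{(-N)^j}{j!}F(a+jh)\quad\text{satisfies}\quad|P_{a,h}(N)|\le Ce^{\rho N},\tag{12}$$
where $C$ does not depend on $a,h,N$. For $0\le N\le2$, the same bound follows from the boundedness of $F$.

**Step 2: continuing the Laplace transform.** This step adapts Kato's argument for holomorphic semigroups [15]. Define
$$Q_{a,h}(w)=w\int_0^\infty e^{-wN}P_{a,h}(N)\,dN .$$
By (12), this is holomorphic for $\Re w>\rho$, with $|Q_{a,h}(w)|\le C|w|/(\Re w-\rho)$. For $\Re w>1$, termwise integration gives $Q_{a,h}(w)=\sum_j(-w)^{-j}F(a+jh)$.

On the open set
$$\Omega_h=\{\zeta:\ |h\Im\zeta-\pi|<\pi/2,\ \Re(-e^{h\zeta})>\rho\},$$
define the holomorphic function
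$$L_h(\zeta)=\int_0^he^{-\zeta a}\,Q_{a,h}(-e^{h\zeta})\,da .$$
Wherever $\Re(-e^{h\zeta})>1$, the series for $Q_{a,h}$ shows that $L_h(\zeta)=L(\zeta)$.

Every horizontal ray running to the right from a point of $\Omega_h$ stays in $\Omega_h$ and eventually enters this region. By the identity theorem along these rays, $L$ and all the $L_h$ agree wherever their domains overlap. They therefore define a single holomorphic extension of $L$.

**Step 3: the sector bound.** Let $\zeta=-p+i\omega$ with $\omega>0$, and choose $h=\pi/\omega$. Then $-e^{h\zeta}=e^{-\pi p/\omega}$, so $\zeta\in\Omega_h$ whenever $p/\omega<\tan\beta_0$.

Fix $0<\beta_1<\beta_0$. If $-1\le p/\omega\le\tan\beta_1$, both factors in the integrand of $L_h$ are uniformly bounded. Hence $|L(\zeta)|\le Ch\le C'/|\zeta|$. Conjugation gives the extension and the same bound in the lower half-plane. For $|\arg\zeta|\le\pi/4$, we use $|L(\zeta)|\le\|f\|_\infty/\Re\zeta$.

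Thus $L$ extends to $\Sigma_{\pi/2+\beta_0}$, with $\zeta L(\zeta)$ bounded on every smaller sector. The analytic representation theorem gives $\beta(f)\ge\beta_0$. ∎

## E Proof of Corollary 1

Let $0<q<1$ and $r=1/(1-q)$. Hölder's inequality and its equality case give
$$f(u)=\frac1q\Big(1-\tfrac12W(u)^{1-q}\Big),\qquad W(u)=(1+u)^r+(1-u)^r .$$
This $f$ is even and Lipschitz, and $W$ is bounded and holomorphic on the open unit disc.

The map $u\mapsto(1+u)/(1-u)$ sends the disc onto the right half-plane. Solving $\big(\frac{1+u}{1-u}\big)^r=-1$ shows that the zeros of $W$ in the disc are
$$u=i\tan\frac{j\pi(1-q)}2,\qquad j\text{ odd},\quad|j|(1-q)<\tfrac12,$$
and that they are simple.

If $q\le1/2$, there are no zeros. Then $W(e^{-a})^{1-q}$ is bounded and holomorphic on $\Re a>0$, so $\beta(f)=\pi/2$.

If $q>1/2$, the zeros of $W(e^{-a})$ with the smallest absolute argument are
$$a=\ln\cot\frac{\pi(1-q)}2\pm\frac{i\pi}2 .$$
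The open sector between them is simply connected and free of zeros, so the power is bounded and holomorphic there. Its modulus vanishes to the noninteger order $1-q$ at these two points, so it has no holomorphic extension to a larger sector. This proves the formula for $\beta$. The remaining claims follow from Theorem 6. ∎
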